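\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{assumptionA}{Assumption A}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Risk}{\mathrm{R}}
\newcommand{\what}{\hat w}
\newcommand{\wgt}{w^*}
\newcommand{\muhat}{\hat\mu}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Minimum-Norm Interpolation of Noisy Data\\ Can Be Exactly Minimax}
\author{Claude}
\date{Autonomous unpublished manuscript}

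\begin{document}
\maketitle

\begin{abstract}
Minimum-$\ell_p$-norm interpolators with $p$ slightly above $1$ are known to learn very sparse signals from noisy data at rates close to $1/n$. We determine exactly what interpolation costs. For every deterministic design with nearly orthogonal rows and near-optimal restricted isometry constants, we prove that the interpolator agrees, up to a lower-order error, with an explicit coordinatewise shrinkage rule. The features need not be independent, so trigonometric and Boolean polynomial regression are included. The resulting error formula has sharp constants, allows growing sparsity, and identifies the optimal $p$. Polynomial rates set in at $p=1+1/(2\log(d/n))$. Over $\ell_r$-balls with $r\le1$ and effective sparsity $s$, the best interpolator attains the minimax rate if $\log(d/s)/\log(d/n)<2$. If this ratio is at most $2/(1+\log 2)$, it also attains the minimax \emph{constant}: no estimator, regularized or not, has an asymptotically smaller worst-case error.
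\end{abstract}

\section{Introduction}

A model that fits noisy labels exactly can still predict well \cite{bartlett,muthukumar}. For the usual minimum-norm estimators, however, the available guarantees are weaker than those for their regularized counterparts. Sparse linear regression with $n$ samples and $d\gg n$ isotropic features shows the gap clearly. The Lasso estimates an $s$-sparse vector with error of order $\sigma^2s\log(d)/n$. The min-$\ell_2$-norm interpolator does not learn the signal at all. The min-$\ell_1$-norm interpolator learns it, but pays $\sigma^2/\log(d/n)$ for fitting the noise \cite{wang,chatterji}.

Donhauser, Ruggeri, Stojanovic and Yang \cite{donhauser} discovered that the exponents in between do much better. For Gaussian features and a $1$-sparse ground truth, they proved polynomial rates that approach $1/n$ as $p$ decreases to $1$. They explained this by a trade-off: lowering $p$ helps to recover the signal and makes the noise more expensive.

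Their analysis stops at $p-1\asymp1/\log\log d$ and relies on a Gaussian comparison inequality. They left open which $p$ is optimal and how to treat other features. Recent works have extended the upper bounds to wider classes of random designs \cite{kurbizeul,barzilai,adamczak}. What has remained unknown is the value of the trade-off at its optimum:
\begin{center}
\emph{If the strength of the inductive bias is chosen optimally,\\ does interpolating the noise cost anything at all?}
\end{center}

We show that in sufficiently high dimension it does not, even at the level of constants. Our results hold for Gaussian noise, $d$ polynomial in $n$, and any fixed design satisfying two deterministic conditions.
\begin{itemize}
\item We give an approximate closed form for the min-$\ell_p$-norm interpolator. It yields the error up to a factor $1+o(1)$ and allows up to $n^{1-c}$ relevant coordinates. We also locate the value of $p$ at which polynomial rates disappear (Section~\ref{sec:formula}).
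\item We optimize over all $p\in[1,2]$. Depending on $(n,d,s)$, the best interpolator matches the minimax lower bound exactly, exceeds it by an explicit constant, or exceeds it by an unbounded factor. We also find the optimal $p$ for $1$-sparse signals, as asked in \cite{donhauser} (Section~\ref{sec:optimal}).
\end{itemize}
Section~\ref{sec:interpretation} explains the mechanism. Section~\ref{sec:idea} outlines the proof, which uses only the randomness of the noise.

\section{The Exact Error of Minimum-norm Interpolators}\label{sec:formula}

Section~\ref{sec:setting} introduces the model and the conditions on the design. Section~\ref{sec:main} states the main theorem and its first consequences.

\subsection{Setting}\label{sec:setting}

We observe $y=X\wgt+\xi$, where $X\in\R^{n\times d}$ is deterministic, $\xi\sim\mathcal N(0,\sigma^2I_n)$ and $\sigma>0$. For $p\in[1,2]$ we study
\[
\what\in\argmin_w\|w\|_p\quad\text{subject to}\quad Xw=y,
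\qquad\qquad \Risk(\what)=\|\what-\wgt\|_2^2 .
\]
For an isotropic test point, $\Risk$ is the excess prediction error. We write
\[
q=\frac{p}{p-1},\qquad L=\log\frac dn,\qquad A=\frac{X}{\sqrt n},
\]
and denote the columns of $A$ by $a_1,\dots,a_d$. Logarithms are natural. All of $d,X,\wgt,\sigma,p$ may depend on $n$, and ``with high probability'' means with probability tending to one as $n\to\infty$. We fix an arbitrarily small constant $c\in(0,1/2)$.

\begin{assumptionA}
We have $n^{1+c}\le d\le n^{1/c}$, and for some $1\le\Lambda=n^{o(1)}$,
\begin{gather}
\|A_J^\top A_J-I\|_{\rm op}\le\sqrt{\Lambda|J|/n}\qquad\text{for all }J\subseteq\{1,\dots,d\}\text{ with }|J|\le n,\label{eq:rip}\\
\big\|\tfrac1dXX^\top-I\big\|_{\rm op}\le n^{-c},\qquad
\big\|\tfrac1dXX^\top-I\big\|_F^2\le\Lambda\,(1+n^2/d).\label{eq:frame}
\end{gather}
\end{assumptionA}

Condition~\eqref{eq:rip} is the restricted isometry property. Condition~\eqref{eq:frame} says that the samples are nearly orthogonal. For $d=n^{\beta+o(1)}$ and small enough $c$, the following designs satisfy both with high probability.
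\begin{itemize}
\item \emph{Independent features}, for any $\beta>1$. The entries of $X$ are independent, centered, of unit variance and uniformly sub-Gaussian. Both conditions follow from \cite[Theorem~4.6.1]{vershynin} and a union bound.
\item \emph{Non-linear features}, for any $\beta>2$. Here $X_{ij}=\varphi_j(t_i)$ with i.i.d.\ inputs $t_i$, where the $\varphi_j$ are orthonormal, uniformly bounded, and satisfy $\sum_j\varphi_j^2\equiv d$. Examples are sine--cosine pairs on a torus and any $d$ distinct multilinear monomials on a Boolean cube. Condition~\eqref{eq:rip} holds with polylogarithmic $\Lambda$ by \cite{rudelson} and \cite[Theorem~12.31]{foucart}; large sets $J$ are split into smaller ones. Condition~\eqref{eq:frame} follows from $\E\|XX^\top/d-I\|_F^2=n(n-1)/d$.
\end{itemize}

\subsection{Main Result}\label{sec:main}

We measure coefficients in units of $\sigma/\sqrt n$ and set
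\[
\mu=\frac{\sqrt n}{\sigma}\wgt,\qquad\muhat=\frac{\sqrt n}{\sigma}\what,\qquad g=\frac{X^\top\xi}{\sigma\sqrt n}.
\]
With $G\sim\mathcal N(0,1)$, define a threshold and a shrinkage function by
\begin{equation}\label{eq:eta}
T=\Big(\frac dn\,\E|G|^q\Big)^{p-1},\qquad
\eta(z)=\argmin_{x\in\R}\Big\{\frac12(x-z)^2+\frac Tp|x|^p\Big\}.
\end{equation}
We apply $\eta$ to vectors coordinatewise. The bias term, the noise term and the effective sparsity are
\[
B=\|\mu-\eta(\mu)\|_2^2,\qquad V=d\,\E\,\eta(G)^2,\qquad S=\sum_j\min(|\mu_j|,1).
\]

\begin{theorem}\label{thm:main}
Suppose that Assumption A holds, that $2+c\le q\le(2-c)L$, and that $B+S\le n^{1-c}$. Put $m=1+S+B+V$. There is $c'>0$, depending only on $c$, such that with high probability
\begin{equation}\label{eq:pathwise}
\|\muhat-\eta(\mu+g)\|_2^2\le n^{-c'}m .
\end{equation}
Moreover,
\begin{equation}\label{eq:risk}
\Risk(\what)=\frac{\sigma^2}{n}\Big(B+V+o_{\PP}(m)+O_{\PP}(\sqrt m)\Big).
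\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Equation~\eqref{eq:risk} determines the error up to a factor $1+o_\PP(1)$ whenever $B+V\to\infty$ and $S=O(B+V)$. The second condition holds, for instance, if all non-zero entries of $\wgt$ have magnitude at least $\sigma/\sqrt n$.

To describe the noise term, let $\kappa_*=2/(1+\log2)\approx1.181$ and
\[
\tau(\kappa)=\frac\kappa2e^{2/\kappa-1},\qquad
\nu(\kappa)=\begin{cases}2-\kappa\log2,&0\le\kappa\le\kappa_*,\\ \tau(\kappa),&\kappa_*\le\kappa\le2,\end{cases}\qquad
K(q)=\frac{\E|G|^{2q-2}}{(\E|G|^q)^2}\asymp\frac{2^q}{q}.
\]
Both $\tau$ and $\nu$ are continuous and strictly decreasing on $(0,2]$, with $\nu(0)=2$ and $\nu(2)=1$.

\begin{proposition}\label{prop:V}
Let $n^{1+c}\le d\le n^{1/c}$ and $2+c\le q\le(2-c)L$. Then $V=d\,(n/d)^{\nu(q/L)+o(1)}$. If $q\le(\kappa_*-c)L$, then $V=(1+o(1))K(q)\,n^2/d$. If $q/L\to\kappa>0$, then $T^2=(2+o(1))\tau(\kappa)L$.
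\end{proposition}

The proof is in Appendix~\ref{app:scalar}.

\paragraph{Comparison with existing bounds.}
Take $\wgt=e_1$, fixed $\sigma$, fixed $p\in(1,2)$, and $d=n^\beta$ with $1<\beta<q/2$. Since $|z-\eta(z)|=T|\eta(z)|^{p-1}$, we obtain
\[
\Risk(\what)=(1+o_\PP(1))\Big(\sigma^{4-2p}\,(\E|G|^q)^{2p-2}\,\frac{d^{2p-2}}{n^p}+K(q)\,\frac{\sigma^2n}{d}\Big).
\]
These are the two terms found in \cite{donhauser} for Gaussian features. Here they come with exact constants and hold for every design satisfying Assumption A.

\paragraph{The minimax rate without tuning.}
A single choice of $p$ adapts to both the sparsity and the noise level.

\begin{corollary}\label{cor:adaptive}
Suppose that Assumption A holds with $d\ge n^{2+c}$, and let $p=1+1/\log(d/n^2)$. Let $\wgt$ be $s$-sparse with $1\le s\le n^{1-c}$ and $\|\wgt\|_\infty\le\sigma n^{1/c}$. Then with high probability
\[
\Risk(\what)\le C\,\frac{\sigma^2s\log d}{n},
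\]
where $C$ depends only on $c$.
\end{corollary}

This is the minimax rate of sparse regression \cite{raskutti}, with no additional logarithmic factor.

\paragraph{Where fast rates end.}
The upper limit on $q$ in Theorem~\ref{thm:main} is sharp.

\begin{theorem}\label{thm:threshold}
Suppose that Assumption A holds, that $\liminf q/L\ge2$ (the case $p=1$ is allowed), and that $\|\wgt\|_1=o(\sigma\sqrt{n/\log n})$. Then for every $\gamma>0$, with high probability, every min-$\ell_p$-norm interpolator satisfies $\Risk(\what)\ge\sigma^2n^{-\gamma}$.
\end{theorem}

The proof is in Appendix~\ref{app:threshold}. In contrast, $V/n$ decays polynomially when $\limsup q/L<2$. The jump between $p=1$ and $p>1$ observed in \cite{donhauser} therefore takes place at $p-1=(1+o(1))/(2\log(d/n))$.

\section{The Optimal Strength of the Inductive Bias}\label{sec:optimal}

We now minimize the error over $p$ and compare it with a lower bound for all estimators. The proofs are in Appendix~\ref{app:optimal}.

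\subsection{Setting}

Fix $r\in(0,1]$, $\alpha\in(0,1)$ and $\beta>1$. Let $d=n^{\beta+o(1)}$ and $s=n^{\alpha+o(1)}$, and consider the $\ell_r$-ball
\[
\Theta=\Big\{w\in\R^d:\ \sum_j\big|\sqrt n\,w_j/\sigma\big|^r\le s\Big\}.
\]
For example, the unit $\ell_1$-ball at constant noise level has $r=1$ and $\alpha=1/2$. For an estimator $\tilde w$, let $\mathcal R(\tilde w)$ be the supremum over $\wgt\in\Theta$ of the median of $\Risk(\tilde w)$. Define
\[
\mathcal R_0=\frac{\sigma^2s}{n}\Big(2\log\frac ds\Big)^{1-r/2},\qquad
\rho=\lim\frac{\log(d/s)}{\log(d/n)}=\frac{\beta-\alpha}{\beta-1}>1 .
\]
The benchmark $\mathcal R_0$ is the asymptotic minimax risk of Donoho and Johnstone \cite{donoho} for the easier problem in which all $d$ coefficients are observed directly with noise variance $\sigma^2/n$. For $\rho<2$, let $\kappa_\rho\in(0,2)$ be the solution of $\nu(\kappa_\rho)=\rho$.

\subsection{Exact Minimax Optimality}

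\begin{theorem}\label{thm:minimax}
Under Assumption A, every estimator satisfies $\mathcal R(\tilde w)\ge(1-o(1))\mathcal R_0$. The min-$\ell_p$-norm interpolators satisfy
\[
\lim_{n\to\infty}\ \inf_{p\in[1,2]}\frac{\mathcal R(\what)}{\mathcal R_0}=
\begin{cases}
1,&1<\rho\le\kappa_*,\\[3pt]
\Big[\dfrac1\rho\,\tau\Big(\dfrac{2-\rho}{\log2}\Big)\Big]^{1-r/2}>1,&\kappa_*<\rho<2,\\[8pt]
\infty,&\rho\ge2 .
\end{cases}
\]
For $\rho<2$, every asymptotically optimal sequence of exponents satisfies
\[
p=1+\frac{1+o(1)}{\kappa_\rho\log(d/n)}.
\]
\end{theorem}

\paragraph{The unit $\ell_1$-ball.}
Here $\mathcal R_0\asymp\sqrt{\log(n)/n}$. The best interpolator attains this rate for all $\beta>3/2$. At $d=n^2$ its error is about $1.19\,\mathcal R_0$, and for $\beta\ge3.76$ it is exactly minimax. The min-$\ell_1$-norm interpolator, whose norm defines the class, has no polynomial rate at all.

\paragraph{The optimal $p$ for $1$-sparse signals.}
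We return to the signals studied in \cite{donhauser}.

\begin{corollary}\label{cor:onesparse}
Suppose that Assumption A holds with $d\asymp n^\beta$, and replace $\Theta$ by the set of $1$-sparse vectors of norm at most $\sigma$. The exponent $p\in[1,2]$ that minimizes $\mathcal R(\what)$, and the minimal value, are as follows.
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
&$p-1$, up to a factor $1+o(1)$&$\inf_p\mathcal R(\what)/\sigma^2$\\
\midrule
$1<\beta<2$&$(2-\beta)/(2\beta-1)$&$(1+o(1))\,K\big(\frac{\beta+1}{2-\beta}\big)\,n/d$\\[3pt]
$\beta=2$&$\sqrt{\log2/(3\log n)}$&$\asymp\exp\big(\sqrt{3\log2\cdot\log n}\big)/n$\\[3pt]
$\beta>2$&$1/(\kappa_\rho L)$ with $\rho=\beta/(\beta-1)$&$\asymp\log(n)/n$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

No interpolator can have a worst-case error of smaller order than $\sigma^2(n/d+\log(n)/n)$ \cite{muthukumar,raskutti}. The $\ell_p$ family thus has the optimal order among interpolators for every $\beta\neq2$. At $\beta=2$, every $p$ loses a factor that is larger than any power of $\log n$. The near-optimality noted in \cite{donhauser} for this case holds up to a factor $n^{o(1)}$, but not up to logarithmic factors.

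\section{Interpretation of the Results}\label{sec:interpretation}

\paragraph{Interpolation selects a threshold.}
By Theorem~\ref{thm:main}, the interpolator acts like an $\ell_p$-penalized estimator with penalty level $T$. This level is dictated by the constraint $Xw=y$, which requires $n$ degrees of freedom. For $q\asymp L$, the function $\eta$ resembles soft thresholding at $T$, except that its values below the threshold are tiny instead of zero. These tiny coefficients fit the residual. Changing $p$ moves the threshold, and the threshold scales with $\sigma$ automatically.

\paragraph{Different features fit the noise and cause the error.}
The noise is fitted mainly by features with $|g_j|\approx\sqrt q$. There are about $de^{-q/2}$ of them. They outnumber the samples exactly when $q<2L$, which explains Theorem~\ref{thm:threshold}.

The term $V$ comes from a smaller group, with $|g_j|\approx\min(\sqrt{2q},T)$. For $q>\kappa_*L$ the minimum is $T$. The error is then dominated by false discoveries at the threshold, which soft thresholding makes as well. In this range, fitting the residual adds no error of a larger polynomial order, and this is why the minimax constant can be attained.

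\section{Proof Idea and Discussion of the Assumptions}\label{sec:idea}

\subsection{Proof idea}

The optimality conditions give $\muhat=\psi(A^\top\theta)$ for a dual vector $\theta\in\R^n$, where $\psi(u)=\sgn(u)(|u|/T)^{q-1}$. We split $\psi$ into a flat part, with derivative $D=\min(\psi',\varepsilon)$, and a steep part that is active on few coordinates. The flat part contributes the matrix
\[
H(\theta)=\sum_jD(\ip{a_j}\theta)\,a_ja_j^\top
\]
to the dual Hessian. If $H$ were the identity, the steep part would solve a penalized least squares problem, which restricted isometry decouples across coordinates.

There are two obstacles. The $d$ weights in $H(\xi/\sigma)$ are functions of only $n$ random variables, so matrix concentration for independent sums does not apply. Also, $H$ is not close to the identity in operator norm: its quadratic form in the direction of the noise is about $q-1$.

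We prove two weaker statements that suffice. First, $H$ is close to the identity on the span of every small set of columns (Lemma~\ref{lem:iso}). This follows from second moments and Gaussian isoperimetry. Second, the smallest eigenvalue of $H$ is bounded below (Lemma~\ref{lem:min}). For this we resample the noise along one column $a_j$. For a smoothed version of $H$, the vector $e^{-tH}a_j$ is nearly affine in the resampled variable, while the weight is even. The weight therefore cannot concentrate where this vector is small, and $\E\tr e^{-2tH}$ decays exponentially in $t$.

\subsection{Limitations and discussion of the assumptions}

\paragraph{Assumption on the design.}
Assumption A allows the $d$ features to be functions of a single input variable, but it requires them to be nearly uncorrelated and of equal scale. Strongly correlated or anisotropic features are not covered.

\paragraph{Assumption on the noise.}
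Gaussianity is used for isoperimetry, for the Poincar\'e inequality, for two-dimensional marginals and for the resampling step. Our statements hold in probability; we do not bound the expected error.

\paragraph{Assumption on $p$ and $\wgt$.}
The exact formula covers the regime of polynomially small error, with $p$ bounded away from $2$. Outside this regime we prove only lower bounds. These are enough to optimize over all of $[1,2]$.

\section{Related Work}

The closest work is \cite{donhauser}, which builds on the Gaussian comparison approach of \cite{thrampoulidis,koehler}. Kur and Bizeul \cite{kurbizeul} treat i.i.d.\ symmetric sub-Gaussian features and $O(1)$-sparse signals for $p\ge1+C/\log d$, with $C$ a large constant. Barzilai and Shamir \cite{barzilai} prove upper bounds for fixed $p>1$, and for more general norms, with independent sub-Gaussian coordinates. Adamczak, Lecu\'e, Shang and Strzelecka \cite{adamczak} prove upper bounds under convex concentration or weak moment conditions. Some of these results allow anisotropy or non-Gaussian noise, which ours do not. To our knowledge, none of them gives exact constants, the optimal $p$, or exact minimax optimality. For $p=1$ and Gaussian features, the sharp error is known \cite{wang,kurpathak}.

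Interpolators with optimal or nearly optimal rates have also been built for this purpose. Muthukumar et al.\ \cite{muthukumar} interpolate the residual of a sparse estimator, and Zhou and Ge \cite{zhouge} design a parametrization that combines $\ell_1$ and $\ell_2$ behavior. Our results concern the plain $\ell_p$-norm.

Several ideas that we use are known. That many weak features act as a regularizer is the basis of \cite{bartlett}, and appears for $\ell_p$-norms in \cite{barzilai,adamczak}. Reductions to a scalar denoiser are standard for Gaussian designs with $d\asymp n$ \cite{bayati,liwei}. Su and Cand\`es \cite{sucandes} obtain a sharp minimax constant for SLOPE by comparing it with a proximal map applied to $\mu+g$. Sharp lower bounds over $\ell_r$-balls for general designs are due to Ye and Zhang \cite{yezhang}; we include a short proof of the version for medians. Controlling a trace exponential by a differential inequality follows \cite{mackey}. Finally, Lytova and Tikhomirov \cite{lytova} found that the variance of the $\ell_q$-norm of a Gaussian vector in $\R^d$ changes behavior near $q=\kappa_*\log d$ and $q=2\log d$. The same constants appear here with $d/n$ in place of $d$.

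\section{Generality and Future Work}

The proof of \eqref{eq:pathwise} uses the form of $\psi$ mainly through its symmetry, its monotonicity and the estimates of Lemma~\ref{lem:scalar}. It may therefore extend to other separable potentials. Two further questions seem to need new ideas. One is the exact error for $q\ge2L$ on deterministic designs, where about $n$ coordinates lie in the steep part of $\psi$. The other is the case of correlated features, where the interpolator should be compared with a multivariate shrinkage rule.

\section{Conclusion}

On nearly orthogonal designs, the min-$\ell_p$-norm interpolator is a shrinkage estimator whose threshold is set by $p$ and $d/n$. This turns the trade-off between signal recovery and noise fitting into an explicit formula. Its optimum attains the minimax rate when $d$ is polynomially larger than $n^2/s$. In higher dimension, it attains the minimax constant as well.

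\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

In the appendices, $n$ is large and $\|\cdot\|$ is the Euclidean or operator norm. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $c$. We write $a\prec b$, or $a=O_\prec(b)$, if $|a|\le(\Lambda\log n)^Cb$ for such a constant $C$. This factor is $n^{o(1)}$. A quantity is \emph{negligible} if it is smaller than every power of $1/n$.

Put $\zeta=\xi/\sigma$, so that $g=A^\top\zeta$ and the interpolation constraint reads $A\muhat=A\mu+\zeta$. After some preparation, the proof has two parts.
\begin{enumerate}
\item \emph{Localization.} The dual solution lies within distance $O_\prec(\sqrt m)$ of $\zeta$.
\item \emph{Comparison.} In this neighborhood, the optimality conditions decouple across coordinates.
\end{enumerate}

\subsection{Preliminaries}

\paragraph{Scalar functions.}
Let $\psi(u)=\sgn(u)(|u|/T)^{q-1}$. Then $x=\eta(z)$ is the unique solution of $x=\psi(z-x)$. Both $\eta$ and $z\mapsto z-\eta(z)$ are odd, nondecreasing and $1$-Lipschitz. Put $\bar q=q-2$. The identity $\E|G|^q=(q-1)\E|G|^{\bar q}$ and Stirling's formula give
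\begin{equation}\label{eq:psi}
\psi'(u)=\frac nd\,\frac{|u|^{\bar q}}{\E|G|^{\bar q}}\asymp e^{-L}\Big(\frac{eu^2}{\bar q}\Big)^{\bar q/2}\le e^{-L+u^2/2}.
\end{equation}
By Proposition~\ref{prop:V}, there is $c_1\in(0,c]$, depending only on $c$, with $m\le n^{1-c_1}$. Set
\[
\varepsilon=n^{-cc_1/20},\qquad R_0^2=n^{1-c_1/2},\qquad k=\lceil m\varepsilon^{-3/2}\rceil .
\]
Note that $m/n\le\varepsilon^{40}$ and $n/d\le n^{-c}\le\varepsilon^{40}$. Define
\[
D=\min(\psi',\varepsilon),\qquad\psi_0(u)=\int_0^uD(t)\,dt,\qquad\psi_1=\psi-\psi_0 .
\]
The function $\psi_1$ is nondecreasing and vanishes wherever $\psi'\le\varepsilon$. The following lemma is proved in Appendix~\ref{app:scalar}.

\begin{lemma}\label{lem:scalar}
Let $V_0=d\,\E\min(\psi'(G),1)^2$.
\begin{enumerate}
\item[(a)] We have $\psi'(|u|+2/q)\lesssim\psi'(u)+n/d$. For $|t|\le1/q$, we have $|D(u+t)-D(u)|\lesssim q|t|^c(D(u)+n/d)$.
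\item[(b)] $n^2/d\prec V_0\prec V\prec V_0$.
\item[(c)] $0\le n/d-\E D(G)\prec m/(d\varepsilon)$.
\item[(d)] Uniformly in $z\in\R$, we have $\E(\eta(z+G)-z)^2=(1+o(1))\big(\E\eta(G)^2+(z-\eta(z))^2\big)$.
\end{enumerate}
\end{lemma}

\paragraph{Consequences of restricted isometry.}
Condition~\eqref{eq:rip} gives $\|a_j\|^2=1+O_\prec(n^{-1/2})$ and $|\ip{a_j}{a_l}|\prec n^{-1/2}$ for $j\ne l$. We use three further consequences.
\begin{enumerate}
\item[(R1)] If $0\le\omega_j\le1$ and $\sum_j\omega_j\prec n$, then $\|\sum_j\omega_ja_ja_j^\top\|\prec1$. Indeed, after division by a factor $O_\prec(1)$, the vector $\omega$ is a convex combination of indicators of sets of size at most $n$.
\item[(R2)] If $\|\delta\|^2/t^2\le n^{1-c_1/4}$, then at most $2\|\delta\|^2/t^2$ indices satisfy $|\ip{a_j}\delta|>t$. This holds because $\|A_J\|^2\le2$ for $|J|\le n/\Lambda$.
\item[(R3)] Call $v\in\R^d$ \emph{compressible} if $v=v'+v''$, where $v'$ is $n^{1-c_1/3}$-sparse, $\|v''\|_\infty\le1$ and $\|v''\|_1\le m$. For compressible $v$ and $|J|\le k$,
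\[
\|Av\|\lesssim\|v\|+\sqrt m,\qquad\|v\|\lesssim\|Av\|+\sqrt m,\qquad\|(A^\top Av-v)_J\|\lesssim\varepsilon(\|v\|+\sqrt m).
\]
Indeed, $v''$ is a convex combination of $\lceil m\rceil$-sparse vectors of norm at most $\sqrt{2m}$, and the bound in \eqref{eq:rip} is at most $\varepsilon$ for sets of size $3n^{1-c_1/3}$.
\end{enumerate}

\paragraph{Marginals of $g$.}
The event $\|g\|_\infty>\log n$ has negligible probability. Let $\phi$, $\phi_j$ and $\phi_{jl}$ be the densities of $G$, $g_j$ and $(g_j,g_l)$, where $j\ne l$. For $|u|,|u'|\le\log n$, a Taylor expansion gives
\begin{equation}\label{eq:density}
\frac{\phi_j(u)}{\phi(u)}=1+O_\prec(n^{-1/2}),\qquad
\frac{\phi_{jl}(u,u')}{\phi_j(u)\phi_l(u')}=1+\frac{\ip{a_j}{a_l}}{\|a_j\|^2\|a_l\|^2}\,uu'+O_\prec(n^{-1}).
\end{equation}

\paragraph{The candidate solution.}
Define
\[
\mu^0=\eta(\mu+g),\qquad h^0=\mu^0-\mu,\qquad u^0=g-h^0 .
\]
Then $\mu^0=\psi(u^0)$ and $|u^0_j|\le|\mu_j|+|g_j|$. Each $h_j^0$ is a $1$-Lipschitz function of $g_j$, bounded by $\sqrt B+|g_j|$. Hence the event $\|g\|_\infty>\log n$ contributes negligibly to the first two moments of $\|h^0\|^2$.

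By \eqref{eq:density} and Lemma~\ref{lem:scalar}(d), $\E\|h^0\|^2=B+V+o(m)$. The Poincar\'e inequality gives $\Var((h^0_j)^2)\lesssim\E(h^0_j)^2$. By \eqref{eq:density}, the covariances between different coordinates sum to $O_\prec(n^{-1/2}m^2)$. Therefore
\begin{equation}\label{eq:h0}
\|h^0\|^2=B+V+o_\PP(m)+O_\PP(\sqrt m).
\end{equation}
Thus \eqref{eq:risk} follows from \eqref{eq:pathwise}, and it remains to prove the latter.

\paragraph{The flat part.}
For $\theta\in\R^n$, let
\[
e(\theta)=A\psi_0(A^\top\theta)-\theta,\qquad H(\theta)=\sum_jD(\ip{a_j}\theta)\,a_ja_j^\top .
\]
The map $e$ is odd and has Jacobian $H-I$. Call $\theta$ \emph{regular} if $\sum_jD(\ip{a_j}\theta)\le n\log n$. Since $\E D(g_j)\lesssim n/d$, the vector $\zeta$ is regular with high probability. The next three lemmas are proved in Appendix~\ref{app:H}.

\begin{lemma}\label{lem:stab}
If $\theta$ is regular and $\|\delta\|\le R_0$, then $\|H(\theta+\delta)\|\prec1$ and $\|H(\theta+\delta)-H(\theta)\|\prec\varepsilon$.
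\end{lemma}

\begin{lemma}\label{lem:iso}
With high probability, $\|e(\zeta)\|^2\prec m$, and for all $J$ with $|J|\le k$,
\[
\|(H(\zeta)-I)A_J\|\prec\varepsilon,\qquad\|A_J^\top e(\zeta)\|\prec\varepsilon\sqrt k .
\]
\end{lemma}

\begin{lemma}\label{lem:min}
With high probability, $\lambda_{\min}(H(\zeta))\gtrsim1$.
\end{lemma}

From now on we work on the event that $\zeta$ is regular, that the conclusions of Lemmas~\ref{lem:iso} and~\ref{lem:min} hold, and that
\begin{equation}\label{eq:good}
\|g\|_\infty\le\log n,\qquad\|h^0\|^2\prec m,\qquad\sum_j\min(\psi'(g_j),1)^2\prec m .
\end{equation}
This event has high probability by Markov's inequality and Lemma~\ref{lem:scalar}(b). The rest of the argument is deterministic.

\subsection{Localization step}\label{app:loc}

\paragraph{Step 1: Few coordinates are steep.}
Let $\|\delta\|\le R_0$, $b=A^\top\delta$ and $\gamma\in[\varepsilon,1]$. Suppose that $\psi'(|g_j|+|b_j|+|\mu_j|)>\gamma$. By Lemma~\ref{lem:scalar}(a), either $|b_j|>1/q$, or $|\mu_j|>1/q$, or $\psi'(g_j)\gtrsim\gamma$. We count these three cases using (R2), the definition of $S$, and \eqref{eq:good}. This gives
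\begin{equation}\label{eq:count}
\#\{j:\psi'(|g_j|+|b_j|+|\mu_j|)>\gamma\}\prec\|\delta\|^2+m\gamma^{-2}.
\end{equation}
Take $\gamma=\varepsilon$ and split $\mu$ into its entries of magnitude above and below $1$. It follows that
\[
v=\psi_1(g-b)-\mu\qquad\text{and}\qquad v^0=\psi_1(u^0)-\mu
\]
are compressible. Moreover, $v^0=h^0-\psi_0(u^0)$ and $|\psi_0(u^0_j)|\le|g_j|D(g_j)+\varepsilon|h^0_j|$. By \eqref{eq:good} and (R3),
\begin{equation}\label{eq:v0}
\|v^0\|+\|Av^0\|\prec\sqrt m .
\end{equation}

\paragraph{Step 2: The dual solution is close to $\zeta$.}
Let $\Psi$ be an antiderivative of $\psi$, and consider the convex function
\[
\Omega(\theta)=\sum_j\Psi(\ip{a_j}\theta)-\ip\theta{A\mu+\zeta}.
\]
Let $\delta$ minimize $\Omega(\zeta-\delta)$ over $\|\delta\|\le R_0$. Define $b$ and $v$ as in Step~1, and put
\[
u=g-b,\qquad e=e(\zeta),\qquad\bar H=\int_0^1H(\zeta-t\delta)\,dt .
\]
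By Lemmas~\ref{lem:stab} and~\ref{lem:min}, $\lambda_{\min}(\bar H)\gtrsim1$ and $\|\bar H\|\prec1$. Since $A\psi_0(u)=\zeta+e-\bar H\delta$, we have $\nabla\Omega(\zeta-\delta)=e-\bar H\delta+Av$. So there is a Lagrange multiplier $\lambda\ge0$ with
\begin{equation}\label{eq:kkt}
(\bar H+\lambda I)\delta=e+Av .
\end{equation}
By (R3), this implies $\|v\|\prec(1+\lambda)\|\delta\|+\sqrt m$.

Since $\psi_1$ is nondecreasing and $u-u^0=h^0-b$, we have $\ip{h^0-b}{v-v^0}\ge0$. Hence
\[
\ip\delta{Av}=\ip bv\le\ip\delta{Av^0}+\ip{h^0}{v-v^0}.
\]
Take the inner product of \eqref{eq:kkt} with $\delta$ and use \eqref{eq:v0}. We obtain
\[
(1+\lambda)\|\delta\|^2\prec(1+\lambda)\sqrt m\,\|\delta\|+m,
\]
so $\|\delta\|\prec\sqrt m$. In particular $\|\delta\|<R_0$, and therefore $\lambda=0$ and $\nabla\Omega(\zeta-\delta)=0$.

It follows that $\psi(u)$ interpolates the data. The gradient of $\|\cdot\|_p^p$ at $\psi(u)$ is a multiple of $u=A^\top(\zeta-\delta)$, which lies in the row space of $A$. So $\psi(u)$ is the unique min-$\ell_p$-norm interpolator. In summary,
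\begin{equation}\label{eq:loc}
\muhat=\psi(u),\qquad\bar H\delta=e+Av,\qquad\|\delta\|+\|v\|\prec\sqrt m .
\end{equation}

\subsection{Comparison step}

Let $D_j^*=\psi'(\max(|u_j|,|u_j^0|))$ and $J=\{j:D^*_j>\varepsilon^{2/3}\}$. By \eqref{eq:count} and \eqref{eq:loc}, $|J|\prec m\varepsilon^{-4/3}$, so $|J|\le k$.

\paragraph{Step 1: Coordinates in $J$.}
By \eqref{eq:loc}, $\delta=Av+e-(\bar H-I)\delta$. Multiplying by $A_J^\top$ gives
\[
(b-v)_J=(A^\top Av-v)_J+A_J^\top e-A_J^\top(\bar H-I)\delta .
\]
By (R3) and Lemmas~\ref{lem:stab} and~\ref{lem:iso}, $\|(b-v)_J\|\prec\varepsilon\sqrt k$. Next, $\muhat=\psi(u)=\psi_0(u)+v+\mu$, so
\[
\muhat=\eta(u+\muhat)=\eta\big(\mu+g+v-b+\psi_0(u)\big).
\]
We also have $\|\psi_0(u)_J\|\le\varepsilon(\|g_J\|+\|b_J\|)\prec\varepsilon\sqrt k$. Since $\eta$ is $1$-Lipschitz,
\[
\|(\muhat-\mu^0)_J\|^2\prec\varepsilon^2k\lesssim\varepsilon^{1/2}m .
\]

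\paragraph{Step 2: Coordinates outside $J$.}
For $j\notin J$, we have $|\muhat_j-\mu^0_j|=|\psi(u_j)-\psi(u_j^0)|\le D_j^*|h^0_j-b_j|$ and
\[
(D_j^*)^2\le\varepsilon^{1/3}\min(D_j^*,\varepsilon)\le\varepsilon^{1/3}\big(D(u_j)+D(u_j^0)\big).
\]
At most $qS\le n$ indices have $|\mu_j|>1/q$. For all others, Lemma~\ref{lem:scalar}(a) gives $D(u^0_j)\lesssim D(g_j)+n/d$. Since $\zeta$ is regular, $\sum_jD(u_j^0)\prec n$. By (R1) and Lemma~\ref{lem:stab},
\[
\|(\muhat-\mu^0)_{J^c}\|^2\le2\varepsilon^{4/3}\|h^0\|^2+2\varepsilon^{1/3}\,\delta^\top\Big(H(\zeta-\delta)+\sum_jD(u^0_j)a_ja_j^\top\Big)\delta\prec\varepsilon^{1/3}m .
\]
The two steps prove \eqref{eq:pathwise} with $c'=cc_1/80$.\qed

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

Fix $0<\kappa_0<\kappa_1<2$. Let $q_i=\kappa_iL$, with conjugate exponents $p_i$. For large $n$ we have $q\ge q_1$. Define
\[
N(x,z)=\frac n{\sqrt x}\Big(\frac{e^{x/2}}d\Big)^{1/z}.
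\]
This function decreases in $x$ for $x\le z$, and its logarithm is affine in $1/z$. All statements below hold with high probability.

\paragraph{Step 1: A competitor.}
Let $f$ be the min-$\ell_{p_1}$-norm solution of $Af=\zeta$. We apply \eqref{eq:loc} with zero signal, exponent $q_1$ and a smaller constant $c$. In this step, $\psi$ and $T$ refer to $q_1$. We get $f=\psi(u)$ with $u=g-b$, $b=A^\top\delta$ and $\|\delta\|^2\prec n^{1-c_1}$. Therefore
\[
T\|f\|_{p_1}^{p_1}=\sum_j|u_j||f_j|=\ip{\zeta-\delta}\zeta=(1+o(1))n .
\]
Since $T=(1+o(1))\sqrt{q_1/e}\,(d/n)^{1/q_1}$, this gives $\|f\|_{p_1}=(1+o(1))N(q_1,q_1)$.

To bound $\|f\|_1$, fix $\vartheta\in(0,1)$, put $t=\sqrt{\vartheta q_1}$, and consider three groups of coordinates.
\begin{itemize}
\item Those with $|u_j|\ge t$ contribute at most $(1+o(1))n/t$.
\item Those with $|u_j|<t$ and $|b_j|>1$ number at most $2\|\delta\|^2$ by (R2). Each has $|f_j|\le\psi'(u_j)\le1$ by \eqref{eq:psi}.
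\item The others satisfy $|g_j|\le t+1$ and $|f_j|\le\psi'(|g_j|+1)$. By \eqref{eq:psi}, the sum of these bounds has expectation at most
\[
n^{o(1)}\,d\max_{0\le x\le t+2}\psi'(x)e^{-x^2/2}=n^{1+o(1)}e^{-q_1(\vartheta-1-\log\vartheta)/2}.
\]
\end{itemize}
The last two groups contribute polynomially less than $n$. Letting $\vartheta\to1$, we obtain $\|f\|_1\le(1+o(1))n/\sqrt{q_1}$. By H\"older's inequality,
\[
\|f\|_p\le\|f\|_1^{1-q_1/q}\|f\|_{p_1}^{q_1/q}\le(1+o(1))N(q_1,q)\le(1+o(1))N(q_0,q).
\]

\paragraph{Step 2: Comparing three norms.}
Let $h=\muhat-\mu$, so that $Ah=\zeta$. The vector $\mu+f$ interpolates the data. Also $\|\mu\|_p=o(n/\sqrt L)$, while $N(q_0,q)$ is of order $n/\sqrt L$. Hence
\[
\|h\|_p\le\|f\|_p+2\|\mu\|_p\le(1+o(1))N(q_0,q).
\]
Markov's inequality for $\|g\|_{q_0}^{q_0}$ gives $\|g\|_{q_0}\le(1+o(1))d^{1/q_0}\sqrt{q_0/e}$. Since $\ip gh=\|\zeta\|^2=(1+o(1))n$, we get
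\[
\|h\|_{p_0}\ge(1-o(1))N(q_0,q_0).
\]
Define $\omega$ by $1/q_0=(1-\omega)/q+\omega/2$, so that $1/\omega=O(L)$. Then $\|h\|_{p_0}\le\|h\|_p^{1-\omega}\|h\|_2^\omega$ and $N(q_0,q_0)=N(q_0,q)^{1-\omega}N(q_0,2)^\omega$. It follows that
\[
\|h\|_2^2\ge(1-o(1))^{2/\omega}N(q_0,2)^2=n^{1-o(1)}(n/d)^{1-\kappa_0/2}.
\]
Taking $\kappa_0$ close to $2$ proves the theorem.\qed

\section{Proofs of Theorem~\ref{thm:minimax} and Corollaries~\ref{cor:adaptive} and~\ref{cor:onesparse}}\label{app:optimal}

Theorem~\ref{thm:main} holds along arbitrary sequences of signals, and hence uniformly over them. We decrease $c$ when needed. We repeatedly use
\begin{equation}\label{eq:bias}
|z-\eta(z)|=T|\eta(z)|^{p-1}\le\min(|z|,T|z|^{p-1}),\qquad|\eta(z)|\le1\ \text{ for }|z|\le T .
\end{equation}
The following crude bound handles exponents near $2$.

\begin{lemma}\label{lem:two}
Suppose that $q\to2$ and that $\mu$ is supported on a set $J$ with $|J|\le n$ and $\|\mu\|^2\le n$. Then $\|\muhat_J\|^2\le n^{3+o(1)}/d^2$ with high probability.
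\end{lemma}

\begin{proof}
By the optimality conditions, $\muhat_j=\gamma\sgn(u_j)|u_j|^{q-1}$ with $\gamma>0$, $u=A^\top\theta$ and $\|\theta\|^2=n$. By \eqref{eq:frame}, $\|u\|^2\ge d/2$, so $\|u\|_q^q\gtrsim d$. Since $\gamma\|u\|_q^q=\ip\theta{A\mu+\zeta}\prec n$, we get $\gamma\prec n/d$. Finally, $\|u\|_\infty^{q-2}\le n^{o(1)}$ and $\|u_J\|^2\prec n$ by \eqref{eq:rip}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\paragraph{Step 1: The lower bound for all estimators.}
Fix $\vartheta\in(0,1)$, and put $t^2=2\vartheta\log(d/s)$ and $\pi=\vartheta s/(dt^r)$. Draw the $\mu_j$ independently, equal to $t$ with probability $\pi$ and to $0$ otherwise. Let $M=d\pi t^2$. With high probability, $\wgt\in\Theta$ and $\|\mu\|^2=(1+o(1))M$. On this event, projecting an estimator $\tilde\mu$ onto the convex set $\{x\ge0:\|x\|^2\le2M\}$ does not increase its error. We may thus assume that $\tilde\mu$ lies in this set.

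Let $P_j$ be the posterior probability of $\mu_j=t$ given $y$ and all other coordinates of $\mu$. When $\mu_j=t$, we have $P_j\le2\pi\exp(t^2\|a_j\|^2/2+tg_j)$, which tends to zero in probability, uniformly in $j$. Hence $\E P_j^2=\E[P_j\mathbf 1_{\mu_j=t}]=o(\pi)$. By Jensen's inequality, $\E\|\E[\mu\mid y]\|^2=o(M)$.

The nonnegative variable $\ip{\tilde\mu}\mu$ therefore has expectation $o(M)$, and $\|\tilde\mu-\mu\|^2\ge(1-o_\PP(1))M$. Letting $\vartheta\to1$ proves the first claim.

\paragraph{Step 2: The worst-case bias.}
Let $q/L\to\kappa\in(0,2)$. Then $T^{p-1}\to1$, and $2(p-1)\le r$ for large $n$. Apply \eqref{eq:bias} separately for $|z|\le T$ and $|z|>T$. This gives $(z-\eta(z))^2\le(1+o(1))T^{2-r}|z|^r$ uniformly in $z$. A vector with $\lfloor s/T^r\rfloor$ entries equal to $T$ attains the resulting bound asymptotically. Hence
\begin{equation}\label{eq:worst}
\sup_{\wgt\in\Theta}\frac{\sigma^2B}n=(1+o(1))\frac{\sigma^2sT^{2-r}}{n}=(1+o(1))\Big(\frac{\tau(\kappa)}\rho\Big)^{1-r/2}\mathcal R_0 .
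\end{equation}
On $\Theta$ we also have $S\le s=o(sT^{2-r})$.

Suppose that $\rho<2$ and $\kappa<\kappa_\rho$. Since $s=d(n/d)^{\rho+o(1)}$, Proposition~\ref{prop:V} gives $V=o(s)$. By Theorem~\ref{thm:main}, $\mathcal R(\what)$ is asymptotic to the right side of \eqref{eq:worst}. Letting $\kappa\uparrow\kappa_\rho$ gives the upper bound $(\tau(\kappa_\rho)/\rho)^{1-r/2}$ for the limit in the theorem.

If $\rho\le\kappa_*$, then $\kappa_\rho\ge\kappa_*$ and $\tau(\kappa_\rho)=\rho$. Otherwise $\kappa_\rho=(2-\rho)/\log2<\kappa_*$. For $\kappa<\kappa_*$ we have $\nu(\kappa)=\kappa+\kappa\log(\tau(\kappa)/\kappa)<\tau(\kappa)$, so in this case $\tau(\kappa_\rho)>\rho$.

\paragraph{Step 3: No other exponent does better.}
Take any sequence of exponents in $[1,2]$. If $\rho>2$, consider $\wgt=0$. By \eqref{eq:frame}, every interpolator has $\|\muhat\|^2\gtrsim n^2/d$, which is polynomially larger than $s$.

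Now let $\rho\le2$, with the convention $\kappa_\rho=0$ if $\rho=2$. Pass to a subsequence along which $q$ converges in $[2,\infty]$ and $q/L\to\kappa\in[0,\infty]$.
\begin{itemize}
\item If $\kappa>\kappa_\rho$, the error at $\wgt=0$ is polynomially larger than $\mathcal R_0$. For $\kappa<2$ this follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:V}. For $\kappa\ge2$ it follows from Theorem~\ref{thm:threshold}.
\item If $0<\kappa\le\kappa_\rho$, then \eqref{eq:worst} is a lower bound for $\mathcal R(\what)$. We have $\tau(\kappa)\ge\tau(\kappa_\rho)$, with equality only at $\kappa=\kappa_\rho$.
\item If $\kappa=0$, then $T^2/L\to\infty$. Fix $C>0$, and let $\mu$ have $\lfloor s/t^r\rfloor$ entries equal to $t=C\sqrt L$. Then $\|\muhat-\mu\|^2\ge(1-o_\PP(1))st^{2-r}$. For $\lim q>2$ this follows from Theorem~\ref{thm:main} and \eqref{eq:bias}. For $q\to2$ it follows from Lemma~\ref{lem:two}, because $s\ge n^{2-o(1)}/d$. Since $C$ is arbitrary, $\mathcal R(\what)/\mathcal R_0\to\infty$.
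\end{itemize}
This proves the limit and the claim about optimal sequences.\qed

\subsection{Proof of Corollary~\ref{cor:adaptive}}

Here $q=1+\log(d/n^2)\le L$ and $q\asymp L$. Proposition~\ref{prop:V} gives $V\lesssim2^qn^2/d\to0$ and $T^2\lesssim\log d$. Since $\|\mu\|_\infty^{p-1}\lesssim1$, equation~\eqref{eq:bias} gives $B\lesssim s\log d$. Also $S\le s$. The claim follows from Theorem~\ref{thm:main}.\qed

\subsection{Proof of Corollary~\ref{cor:onesparse}}

We again argue along subsequences. If $q\to2$ or $\liminf q/L\ge2$, then $\mathcal R(\what)\ge\sigma^2n^{-o(1)}$ by Lemma~\ref{lem:two} and Theorem~\ref{thm:threshold}. So we may assume that $q$ is in the range of Theorem~\ref{thm:main}.

The bias increases with the size of the non-zero entry of $\mu$, which is at most $\sqrt n$. Put
\[
B_1=T^2n^{p-1}\asymp q\,n^{(2\beta-1)(p-1)}.
\]
By \eqref{eq:bias}, the largest value of $B$ is of order $\min(B_1,n)$, and it equals $(1+o(1))B_1$ if $B_1=o(n)$. If it exceeds $n^{1-c}/2$, choose a signal with $B=n^{1-c}/2$. Its error is of order at least $\sigma^2n^{-c}$, which for small $c$ is worse than the values in the table. Otherwise,
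\[
\mathcal R(\what)=(1+o(1))\frac{\sigma^2}n(B_1+V).
\]
It remains to minimize this expression.

\emph{Case $\beta<2$.} If $\lim(p-1)>(2-\beta)/(2\beta-1)$, then $B_1$ is polynomially larger than $n^2/d$. If $\lim q/L>0$, the same is true of $V$. In the remaining cases $V=(1+o(1))K(q)n^2/d$. The function $K$ is strictly increasing by log-convexity of moments. Finally, $B_1=o(n^2/d)$ for every fixed $p$ with $p-1<(2-\beta)/(2\beta-1)$. This gives the first row.

\emph{Case $\beta=2$.} Again we may assume $q=o(L)$. With $x=q-1$, we have $B_1\asymp xn^{3/x}$ and $V\asymp2^x/x$. Put $x_0=\sqrt{3\log n/\log2}$. Then $B_1V\asymp2^{x+x_0^2/x}\ge4^{x_0}$, and this product is of larger order unless $x/x_0\to1$. At $x=x_0+\log_2x_0$, both terms are of order $2^{x_0}$. This gives the second row.

\emph{Case $\beta>2$.} Let $q/L\to\kappa$. If $\kappa>\kappa_\rho$, then $V$ grows polynomially. If $\kappa<\kappa_\rho$, then $V\to0$. Moreover $B_1/L\to2\tau(\kappa)e^{1/(\kappa(\beta-1))}$, which is strictly decreasing in $\kappa$ and infinite at $\kappa=0$. This gives the third row.\qed

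\section{Technical lemmas: Bounds for $H$}\label{app:H}

\subsection{Proof of Lemma~\ref{lem:stab}}

By (R1), $\|H(\theta)\|\prec1$. Let $t=n^{-c_1/8}$ and $J=\{j:|\ip{a_j}\delta|>t\}$. By (R2), $|J|\le2n^{1-c_1/4}$. Since $0\le D\le\varepsilon$, the indices in $J$ change $H$ by at most $\varepsilon\|A_J\|^2\le2\varepsilon$ in norm. By Lemma~\ref{lem:scalar}(a) and \eqref{eq:frame}, the other indices change it by at most a constant times
\[
qt^c\,\Big\|H(\theta)+\frac ndAA^\top\Big\|\prec t^c\le\varepsilon .\qed
\]

\subsection{Proof of Lemma~\ref{lem:iso}}

\paragraph{Step 1: Second moments.}
Write $H=H(\zeta)$ and $D_j=D(g_j)$. By \eqref{eq:density} and Lemma~\ref{lem:scalar}(b),(c),
\[
\Big|\frac dn\E D_j-1\Big|\prec n^{-1/2}+\frac m{n\varepsilon},\qquad\E D_j^2\prec\frac md,\qquad|\Cov(D_j,D_l)|\prec\frac n{d^2}\quad(j\ne l).
\]
The last bound uses that $D$ is even, so that the term $uu'$ in \eqref{eq:density} integrates to zero. The first bound and \eqref{eq:frame} give $\|\E H-I\|=o(\varepsilon)$ and
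\[
\|\E H-I\|_F^2\prec1+\frac{m^2}{n\varepsilon^2}+\frac{n^2}d\prec m .
\]
Next,
\[
\E\|H-\E H\|_F^2=\sum_{j,l}\Cov(D_j,D_l)\ip{a_j}{a_l}^2\prec m+1 .
\]
For a fixed unit vector $z$, we have $\sum_j\ip{a_j}z^2\le2d/n$, and hence $(\sum_j|\ip{a_j}z|)^2\le2d^2/n$. Therefore
\[
\E\|(H-\E H)z\|^2=\sum_{j,l}\Cov(D_j,D_l)\ip{a_j}{a_l}\ip{a_j}z\ip{a_l}z\prec\frac mn+n^{-1/2}.
\]
Since $e$ is odd, $\E e(\zeta)=0$. The Gaussian Poincar\'e inequality now gives
\[
\E\|e(\zeta)\|^2\le\E\|H-I\|_F^2\prec m,\qquad\E\ip z{e(\zeta)}^2\le\E\|(H-I)z\|^2=o(\varepsilon^2).
\]
The first claim of the lemma follows from Markov's inequality.

\paragraph{Step 2: Uniformity in $J$.}
By Step~1, for each unit vector $z$ the set
\[
\mathcal K_z=\{\theta\text{ regular}:\ \|(H(\theta)-I)z\|\le\varepsilon,\ |\ip z{e(\theta)}|\le\varepsilon\}
\]
has Gaussian measure at least $1/2$. By Gaussian isoperimetry, $\zeta$ is within distance $t$ of $\mathcal K_z$ with probability at least $1-e^{-t^2/2}$. Take $t=2\sqrt{k\log(5d)}\le R_0$.

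On this event, Lemma~\ref{lem:stab} gives $\|(H(\theta)-I)z\|\prec\varepsilon$ on the whole segment from $\zeta$ to a nearest point of $\mathcal K_z$. Integrating along the segment gives $|\ip z{e(\zeta)}|\prec\varepsilon\sqrt k$.

Now choose a $1/2$-net of the unit sphere in the span of each set of $k$ columns. These nets contain at most $(5d)^k$ points in total. A union bound gives both estimates for all these points, with failure probability at most $(5d)^{-k}$. They extend to the spheres at the cost of a factor $2$. Since $\|A_J\|^2\le2$, the lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:min}}

\paragraph{Step 1: Smoothing.}
Fix a smooth even function $\chi$ with values in $[0,1]$ that vanishes on $[-1/2,1/2]$ and equals $1$ outside $[-1,1]$. Let
\[
\tilde D=\chi\,\frac{\varepsilon\psi'}{\varepsilon+\psi'} .
\]
Then $\tilde D$ is even, $0\le\tilde D\le D$, and $\tilde D\ge D/2$ outside $[-1,1]$. Differentiating gives $|\tilde D'|+|\tilde D''|\lesssim q^2D$. Since $D$ increases with $|u|$, we also have $\E\tilde D(g_j)\gtrsim\E D(g_j)\gtrsim n/d$.

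Let $\tilde H=\sum_j\tilde D(g_j)a_ja_j^\top\preceq H(\zeta)$ and $Z_t=\tr e^{-2t\tilde H}$, for $0\le t\le\log^2n$. Differentiation and \eqref{eq:frame} give
\begin{equation}\label{eq:Z}
-\frac{d}{dt}Z_t=2\sum_j\tilde D(g_j)\|e^{-t\tilde H}a_j\|^2,\qquad\sum_j\|e^{-t\tilde H}a_j\|^2\ge\frac d{2n}Z_t .
\end{equation}

\paragraph{Step 2: Removing one term.}
Fix $j$ and let $M=\tilde H-\tilde D(g_j)a_ja_j^\top$ and $a=a_j/\|a_j\|$. Put $x=\|e^{-tM}a\|$ and $x'=\|e^{-t\tilde H}a\|$. By Jensen's inequality, $\|e^{-t'M}a\|\le x^{t'/t}$ for $0\le t'\le t$, and similarly for $\tilde H$. Duhamel's formula then gives
\[
|x-x'|\le2\varepsilon\int_0^t\|e^{-t'M}a\|\,\ip a{e^{-(t-t')\tilde H}a}\,dt'\le2\varepsilon t\max(x,x').
\]
Since $\varepsilon t\to0$, we conclude that $\|e^{-t\tilde H}a_j\|\asymp\|e^{-tM}a_j\|$.

\paragraph{Step 3: Resampling along $a_j$.}
Write $\zeta=\zeta^\perp+Ga$, where $G\sim\mathcal N(0,1)$ is independent of $\zeta^\perp$. By Gaussian isoperimetry, except with negligible probability, $\zeta^\perp$ is within distance $R_0-\log n$ of a regular point. Fix such a $\zeta^\perp$, and regard $M$ and $Z_t$ as functions of $G\in\mathcal I=[-\log n,\log n]$.

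By Lemma~\ref{lem:stab}, $\|H(\zeta)\|\prec1$ for $G\in\mathcal I$. For $l\ne j$, the derivative of $g_l$ with respect to $G$ is $\ip{a_l}a=O_\prec(n^{-1/2})$. Hence, on $\mathcal I$,
\[
\|M'\|\prec n^{-1/2},\qquad\|M''\|\prec n^{-1}.
\]
Let $f(G)=e^{-tM(G)}a_j$. Applying Duhamel's formula twice gives
\[
\|f''\|\le\big(t\|M''\|+t^2\|M'\|^2\big)e^{-t\lambda_{\min}(M)}\|a_j\|\prec n^{-1}e^{-t\lambda_{\min}(M)}.
\]
The matrices $M$ and $\tilde H$, evaluated at any two points of $\mathcal I$, differ by $O_\prec(\varepsilon)$ in norm. So $e^{-2t\lambda_{\min}(M)}\lesssim\inf_{\mathcal I}Z_t$ throughout $\mathcal I$. The affine function $\ell(G)=f(0)+Gf'(0)$ therefore satisfies
\[
\sup_{\mathcal I}\|f-\ell\|^2\prec n^{-2}\inf_{\mathcal I}Z_t .
\]

Let $\E_*$ denote expectation over $G$, restricted to $\mathcal I$. The weight $\tilde D(g_j)=\tilde D(\|a_j\|G)$ is even in $G$ and vanishes for $|G|\le1/3$. Thus
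\[
\E_*\big[\tilde D(g_j)\|\ell\|^2\big]=\E_*\big[\tilde D(g_j)\big(\|f(0)\|^2+G^2\|f'(0)\|^2\big)\big]\gtrsim\frac nd\,\E_*\|\ell\|^2 .
\]
We replace $\ell$ by $f$ on both sides, apply Step~2, and average over $\zeta^\perp$. The excluded events contribute negligibly, because $\|e^{-t\tilde H}a_j\|\le2$. For a constant $c_2>0$, and up to a negligible additive term, we obtain
\[
\E\big[\tilde D(g_j)\|e^{-t\tilde H}a_j\|^2\big]\ge c_2\,\frac nd\Big(\E\|e^{-t\tilde H}a_j\|^2-O_\prec(n^{-2})\,\E Z_t\Big).
\]

\paragraph{Step 4: Conclusion.}
Sum over $j$ and use \eqref{eq:Z}. The error terms add up to $O_\prec(n^{-1})\E Z_t$ plus a negligible quantity. So there is a constant $c_3>0$ such that
\[
-\frac d{dt}\E Z_t\ge c_3\,\E Z_t-n^{-10}\qquad\text{for }0\le t\le\log^2n .
\]
Since $Z_0=n$, this gives $\E Z_t\le2n^{-2}$ at $t=3\log(n)/c_3$. If $\lambda_{\min}(\tilde H)\le c_3/6$, then $Z_t\ge1/n$ for this $t$. By Markov's inequality, this has probability at most $2/n$.\qed

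\section{Technical lemmas: Scalar estimates}\label{app:scalar}

\subsection{Proof of Proposition~\ref{prop:V} and Lemma~\ref{lem:scalar}(b)}

Let $z\ge0$. Since $\eta(z)=\psi(z-\eta(z))$ and $\psi$ is convex on $[0,\infty)$,
\begin{equation}\label{eq:sandwich}
\frac{\psi(z)}{1+\psi'(z)}\le\eta(z)\le\min(\psi(z),z).
\end{equation}
As $\psi(z)=z\psi'(z)/(q-1)$, this implies
\[
\frac z{2q}\min(\psi'(z),1)\le\eta(z)\le z\min(\psi'(z),1).
\]
Two increasing functions of $|G|$ are positively correlated, so $V\ge V_0/(4q^2)$. Restricting to $|G|\le\log n$ gives $V\le V_0\log^2n$ up to a negligible term.

By \eqref{eq:psi} and the monotonicity of $\psi'$, the quantity $V_0/d$ agrees up to powers of $\log n$ with
\[
\max_{u\ge0}\ e^{-u^2/2}\min\big\{e^{-2L}(eu^2/\bar q)^{\bar q},\,1\big\}.
\]
Without the truncation at $1$, the maximum is attained at $u^2=2\bar q$ and equals $e^{-2L}2^{\bar q}$. The truncation is inactive at this point exactly when $\bar q\le\kappa_*L$. Otherwise, the maximum is attained where the truncation begins, at $u^2=2L\tau(\bar q/L)$. In both cases its value is $e^{-L\nu(\bar q/L)}$. Since $\nu$ is Lipschitz and at most $2$, this proves Lemma~\ref{lem:scalar}(b) and the first claim of the proposition.

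For the second claim, note that $d\,\E\psi(G)^2=K(q)n^2/d$. Under the law of $G$ tilted by $\psi(G)^2$, the variable $|G|$ has a chi distribution with $2q-1$ degrees of freedom. So it is at most $u_*=\sqrt{2q}+L^{1/4}$ with probability tending to one. If $q\le(\kappa_*-c)L$, then \eqref{eq:psi} gives
\[
\psi'(u_*)\lesssim e^{-L}(2e)^{q/2}e^{L^{3/4}}\to0 .
\]
By \eqref{eq:sandwich}, $V=(1+o(1))\,d\,\E\psi(G)^2$. The claim about $T$ follows from $\E|G|^q\asymp(q/e)^{q/2}$.\qed

\subsection{Proof of Lemma~\ref{lem:scalar}(a), (c) and (d)}

\paragraph{Part (a).}
We have $(|u|+2/q)^{\bar q}\le e^2\max(|u|,1)^{\bar q}$ and $\psi'(1)\lesssim n/d$. This gives the first bound.

Let $|t|\le1/q$. Then $\big||u+t|^{\bar q}-|u|^{\bar q}\big|$ is at most $|t|^c$ if $\bar q\le1$, and at most $eq|t|\max(|u|,1)^{\bar q}$ if $\bar q\ge1$. This proves the second bound with $\psi'$ in place of $D$. If $\psi'(u)\le C\varepsilon$, then $\psi'(u)\le CD(u)$ and the bound carries over to $D$. If $\psi'(u)>C\varepsilon$ for a large enough constant $C$, the first bound shows that $D(u+t)=D(u)=\varepsilon$.

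\paragraph{Part (c).}
Since $\E\psi'(G)=n/d$, the difference equals $\E(\psi'(G)-\varepsilon)_+$. Define $u_\varepsilon>0$ by $\psi'(u_\varepsilon)=\varepsilon$. By \eqref{eq:psi}, $\psi'(\sqrt q)\lesssim e^{-cL/2}=o(\varepsilon)$, so $u_\varepsilon\ge\sqrt q$. On $[u_\varepsilon,\infty)$, the logarithm of $\psi'\phi$ is decreasing and has second derivative at most $-1$. Hence
\[
\E(\psi'(G)-\varepsilon)_+\lesssim\varepsilon\phi(u_\varepsilon).
\]
This is negligible if $u_\varepsilon>\log n$. Otherwise $\phi(u_\varepsilon)\prec\PP(|G|>u_\varepsilon)\le V_0/(d\varepsilon^2)$, and part (b) gives the claim.

\paragraph{Part (d).}
Write
\[
\eta(z+G)-z=\eta(G)-(z-\eta(z))+W,\qquad W=\eta(z+G)-\eta(G)-\eta(z).
\]
Since $\E\eta(G)=0$, it suffices to show that $\|W\|_{L^2}=o(|z-\eta(z)|)$ uniformly in $z$.

We have $\eta'\le\min(\psi',1)$, and $\psi'\to0$ uniformly on bounded sets by \eqref{eq:psi}. Fix $C>0$. Then $|z-\eta(z)|\ge(1-o(1))\min(|z|,C)$. For $|z|\le C$, we have $|W|\le2|z|\min(\psi'(C+|G|),1)$, which is $o(|z|)$ in $L^2$. For $|z|>C$, we use $|W|\le2|G|$. Together, these give
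\[
\|W\|_{L^2}\le\big(2/C+o(1)\big)\,|z-\eta(z)| .
\]
Since $C$ is arbitrary, the claim follows.\qed

\end{document}
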